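\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{times}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Ot}{\tilde O}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Solving the group fused Lasso to high accuracy\\
in $\Ot((np)^{7/6})$ arithmetic operations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The group fused Lasso jointly segments $p$ signals of length $n$. We give a randomized algorithm that computes it, for arbitrary data and position weights, in $\Ot(np\min\{\sqrt p,\,1+\sqrt{n/p}\})$ operations of real arithmetic. The bound is polylogarithmic in the inverse accuracy and does not depend on the number of change-points. Only its $\sqrt p$ branch uses fast matrix multiplication. It is optimal up to logarithmic factors when $p\ge n$, and it never exceeds $\Ot((np)^{7/6})$. When the data contain i.i.d.\ Gaussian noise of known level and the weights are fixed, the algorithm returns exactly the change-points of the estimator with high probability.
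\end{abstract}

\section{Introduction}

Signals that are observed together often change at the same places, as do the DNA copy number profiles of patients with the same disease. To find these places, Bleakley and Vert \cite{BV} approximate an $n\times p$ data matrix $Y$, whose rows $Y_i$ correspond to positions, by the solution $U^*$ of
\begin{equation}\label{eq:gfl}
\min_{U\in\RR^{n\times p}}\ \frac12\nm{Y-U}^2+\sum_{i=1}^{n-1}\lambda_i\nm{U_{i+1}-U_i}\,.
\end{equation}
This is the \emph{group fused Lasso}. It is also the proximal operator of the vector-valued total variation, so it is solved repeatedly in regression models that use this penalty.

For $p=1$, problem \eqref{eq:gfl} can be solved in linear time \cite{DK,Johnson}. The purpose of the estimator, however, is to pool many signals, and for that case \cite{BV} offers a choice between speed and accuracy. A LARS procedure produces $k$ change-points in $O(npk)$ operations, but it does not solve \eqref{eq:gfl} and it detects change-points less reliably. An active set method does solve \eqref{eq:gfl}, but it comes only with a best-case estimate $O(npk+pk^3)$, and it was a thousand times slower at $k=100$. The cost of the exact estimator was left undetermined.

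Many solvers have been proposed since, including splitting methods \cite{Wahlberg,Alaiz}, a projected Newton method \cite{Wytock} and hybrid schemes \cite{Degras}. The best worst-case bounds that we know at high accuracy follow from three general techniques. We write $\omega$ for the exponent of matrix multiplication.
\begin{itemize}
\item The dual problem has condition number of order $n^2$, so accelerated projected gradient descent takes $\Ot(n^2p)$ operations.
\item A barrier method (see \cite{CMMP} for sums of norms) solves $\Ot(\sqrt n)$ Newton systems. With structured elimination this amounts to $\Ot(n^{3/2}p\min(n,p)^{\omega-2})$.
\item Linear programs with $m$ variables and treewidth $\tau$ can be solved in $\Ot(m\tau^{(\omega+1)/2})$ \cite{DLY,GS,DGLSY}. Problem \eqref{eq:gfl} has $np$ variables and width of order $p$. Even if the norms are handled at no extra cost, this gives $\Ot(np^{(\omega+3)/2})$.
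\end{itemize}
For $n=p$, none of these bounds is below $n^{5/2}$, whatever the value of $\omega$.

We show that \eqref{eq:gfl} can be solved by a randomized algorithm in
$$
\Ot\Big(\min\big\{\,np+n^{3/2}p^{1/2},\ np^{3/2}\,\big\}\Big)
$$
operations of real arithmetic, for all data and all weights. The second bound uses fast matrix multiplication. This improves on all three techniques. When there are at least as many signals as positions, which covers the asymptotic regime studied in \cite{BV}, the estimator costs only logarithmic factors more than reading the data.

The proof rests on two ideas. First, the dual of \eqref{eq:gfl} has $n-1$ ball constraints in dimension $p$, and we show that their curvature can be removed. A polylogarithmic number of rounds of local corrections suffices, and each correction is a nonnegative least squares problem with \emph{one scalar unknown per position}. This step is in the spirit of multigrid methods for scalar obstacle problems \cite{Kornhuber,Tai}, but those use the order of the real line, which is not available here. Second, the least squares problems can be split recursively, and their dimension can be reduced at each split. The subproblems then get cheaper faster than they get more numerous, although the condition number can be of order $n^2$. The remaining tools are known, and are credited where they are used.

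Section \ref{sec:notation} contains the notation. Section \ref{sec:formulation} reduces \eqref{eq:gfl} to least squares problems on a binary tree, and Section \ref{sec:implementation} gives two algorithms for these. The main theorems are in Section \ref{sec:theory}, and all proofs are in the Annexes.

\section{Notation}\label{sec:notation}

Throughout, $n\ge2$, $\lambda_i\ge0$ and $\ell=1+\lceil\log_2n\rceil$. Intervals of indices contain only integers. For a matrix $M$, we write $M_i$ for its $i$-th row, and $\nm{\cdot}$ and $\ip\cdot\cdot$ for the Frobenius norm and inner product. The difference operator is $(DU)_i=U_{i+1}-U_i$. A matrix $V\in\RR^{(n-1)\times p}$ is extended by $V_i=0$ outside $[1,n-1]$, and its \emph{energy} is
$$
\Ecal(V)=\nm{D^\top V}^2=\sum_j\nm{V_j-V_{j-1}}^2\,.
$$
We count at unit cost arithmetic operations on real numbers, comparisons, square roots, $\exp$, $\log$ and random bits. The notation $\Ot$ hides a polynomial in $\log(np)$ and in the logarithms of the inverse tolerances and failure probabilities.

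\section{Formulation}\label{sec:formulation}

\subsection{Local corrections of the dual variable}

The dual of \eqref{eq:gfl} is to minimize
$$
F(Z)=\nm{Y-D^\top Z}^2\quad\text{over}\quad\Kcal=\{Z\in\RR^{(n-1)\times p}:\ \nm{Z_i}\le\lambda_i\text{ for all }i\}\,,
$$
and its solution $Z^*$ gives $U^*=Y-D^\top Z^*$. Fix $Z\in\Kcal$ and put $U=Y-D^\top Z$, $\Delta=DU$ and $s_i=\lambda_i^2-\nm{Z_i}^2\ge0$. First-order optimality of $Z^*$ implies
\begin{equation}\label{eq:gap}
\nm{U-U^*}^2\le F(Z)-F(Z^*)\,.
\end{equation}
A correction $V$ has \emph{gain}
$$
\Gamma(V)=F(Z)-F(Z+V)=2\ip\Delta V-\Ecal(V)\,,
$$
and $Z+V\in\Kcal$ if and only if
\begin{equation}\label{eq:feas}
2\ip{Z_i}{V_i}+\nm{V_i}^2\le s_i\quad\text{for all }i\,.
\end{equation}

Each constraint in \eqref{eq:feas} has its own quadratic term. We replace these terms locally by a common one. A \emph{window} is a pair $w=(c,h)$, where $h\in\{1,2,4,\dots\}$, $c$ is a multiple of $h$, and $I_w=[c-h+1,c+h-1]$ is contained in $[1,n-1]$. If $V$ is supported in $I_w$, the Cauchy--Schwarz inequality on each side of $i\in I_w$ gives
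$$
\nm{V_i}^2\le G_w(i)\,\Ecal(V)\,,\qquad G_w(i)=\frac{h^2-(i-c)^2}{2h}\,.
$$
Hence \eqref{eq:feas} holds on the convex set
$$
\Kcal_w=\{V\text{ supported in }I_w:\ 2\ip{Z_i}{V_i}+G_w(i)\,\Ecal(V)\le s_i\text{ for all }i\in I_w\}\,.
$$
Inner approximations with a common quadratic term are also used in the moving balls method \cite{AST}. A single $\Kcal_w$ can be a very poor approximation of \eqref{eq:feas}. The key fact is that all the windows together lose only a logarithm.

\begin{lemma}\label{lem:windows}
Let $\Gamma_w=\max_{V\in\Kcal_w}\Gamma(V)$. For every $Z\in\Kcal$,
$$
\sum_w\Gamma_w\ \ge\ \frac{F(Z)-F(Z^*)}{400\,\ell}\,.
$$
\end{lemma}

The proof is in Annex A. The constant depends neither on $p$, nor on $Y$, nor on the weights.

\subsection{Reformulation as nonnegative least squares}

For a positive definite quadratic form $Q$ and a vector $g$, consider
\begin{equation}\label{eq:nn}
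\min_{\nu\ge0}\ Q(\nu)-2\ip g\nu\,.
\end{equation}
To solve such a problem \emph{to accuracy} $\xi$ means to return a feasible point whose expected objective exceeds the minimum by at most $\xi$. By scaling we may assume $\nm g\le1$, at the price of dividing $\xi$ by $\nm g^2$.

Let $a_1,a_2,\dots$ be unit vectors of $\RR^p$. We call \eqref{eq:nn} a \emph{chain problem} of size $L$ if $L+1$ is a power of two and
\begin{equation}\label{eq:chain}
Q(\nu)=\sum_{i,j=1}^LG_{i,j}\ip{a_i}{a_j}\nu_i\nu_j\,,\qquad G_{i,j}=\frac{\min(i,j)\,(L+1-\max(i,j))}{L+1}\,.
\end{equation}
The matrix $G$ is the inverse of the tridiagonal matrix with entries $-1,2,-1$. Therefore $\nm\nu^2/4\le Q(\nu)\le L^2\nm\nu^2$, and $G$ can be applied to a vector in $O(L)$ operations.

\begin{lemma}\label{lem:chain}
Let $Z\in\Kcal$ satisfy $F(Z)\le1$, let $w$ be a window with $|I_w|=L$, and let $\eta,\delta\in(0,1/2)$. One can compute $V$ supported in $I_w$ such that $Z+V\in\Kcal$, $\Gamma(V)\ge0$ and, with probability at least $1-\delta$,
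$$
\Gamma(V)\ge2^{-12}\,\Gamma_w-\eta\,.
$$
This takes $\Ot(Lp)$ operations, plus the solution to accuracy $\delta\eta^2/n^{O(1)}$ of $O(\log^2(1/\eta))$ chain problems of size $L$ with $\nm g\le n^{O(1)}$.
\end{lemma}

Now let $N$ be a power of two. The dyadic subintervals of $[1,N]$ are the \emph{nodes} of a binary tree. For a node $I$, let
\begin{equation}\label{eq:tree}
q_I(\nu)=\sum_{\text{nodes }J\subseteq I}|J|\,\Big\|\sum_{i\in J}\nu_ia_i\Big\|^2,\qquad\nu\in\RR^I\,,
\end{equation}
so that $\nm\nu^2\le q_I(\nu)\le2|I|^2\nm\nu^2$. We call \eqref{eq:nn} a \emph{tree problem} of size $N$ if its quadratic form is $q_{[1,N]}$.

\begin{lemma}\label{lem:tree}
A chain problem of size $L<n$ with $\nm g\le1$ can be solved to accuracy $\xi$ in $\Ot(1)$ rounds. Each round takes $\Ot(Lp)$ operations, plus the solution to accuracy $\xi/n^{O(1)}$ of tree problems of total size $L$ whose linear terms have norm at most $n^{O(1)}$.
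\end{lemma}

These two lemmas are proved in Annexes B and C.

\section{Implementation}\label{sec:implementation}

Algorithm \ref{algo} summarizes the reduction. It remains to solve tree problems. We give one method suited to large $p$ and one suited to small $p$.

\begin{algorithm}
\caption{Multilevel solver for the group fused Lasso}\label{algo}
\begin{algorithmic}[1]
\REQUIRE data $Y$ scaled so that $\nm Y=1$, weights $\lambda_i$, accuracy $\varepsilon$.
\STATE $Z\leftarrow0$.
\FOR{$O(\ell^2\log(1/\varepsilon))$ rounds}
\STATE For each window $w$, compute a correction $V^w$ of $Z$ by Lemmas \ref{lem:chain} and \ref{lem:tree}.
\STATE $Z\leftarrow Z+\frac1{2\ell}\sum_wV^w$.
\ENDFOR
\RETURN $\hat U=Y-D^\top Z$.
\end{algorithmic}
\end{algorithm}

\subsection{Recursive block coordinate descent}

Split a node of size $m$ into $b$ nodes of size $m/b$. Because the weights $|J|$ in \eqref{eq:tree} only double from one level to the next, accelerated block coordinate descent solves the problem on the large node with $\Ot(b^{3/2})$ calls to the small ones. Moreover, the vectors of a node of size $m$ span at most $m$ dimensions. After a random projection, a gradient on that node therefore costs $\Ot(m^2)$ instead of $\Ot(mp)$. One level of recursion thus multiplies the number of problems by about $b^{3/2}$ and divides the cost of a gradient by $b^2$.

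\begin{lemma}\label{lem:bcd}
A tree problem of size $N\le n$ with $\nm g\le1$ can be solved to accuracy $\xi$ in $\Ot(Np+N^{3/2}p^{1/2})$ operations, without fast matrix multiplication.
\end{lemma}

The algorithm and its analysis are in Annex D.

\subsection{A lazy interior point method}

When $N>p^2$ we use a robust interior point method \cite{CLS,Brand,LV}. As in \cite{DLY,DGLSY}, the iterate is stored implicitly along the tree. A Newton step is a message in $\RR^{p+1}$ placed at the root, and a node passes on its accumulated message only when the effect of that message has become noticeable. A block of about $p$ positions is then visited $\Ot(\sqrt p)$ times on average, however large $N$ is.

\begin{lemma}\label{lem:ipm}
A tree problem of size $p\le N\le n$ with $\nm g\le1$ can be solved deterministically to accuracy $\xi$ in $\Ot(Np^{3/2})$ operations, using any matrix multiplication algorithm of exponent at most $5/2$, such as \cite{CW}. With ordinary matrix multiplication the cost is $\Ot(Np^2)$.
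\end{lemma}

Annex E contains a self-contained proof.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Worst-case complexity}

Let $\rho(n,p)=\min\{\sqrt p,\ 1+\sqrt{n/p}\}$.

\begin{theorem}\label{thm:main}
For all $Y\in\RR^{n\times p}$, all $\lambda_1,\dots,\lambda_{n-1}\ge0$ and all $\varepsilon,\delta\in(0,1/2)$, Algorithm \ref{algo} can be run in
$$
np\,\rho(n,p)\,\log^{O(1)}\frac{np}{\varepsilon\delta}
$$
operations so that $\nm{\hat U-U^*}\le\varepsilon\nm Y$ with probability at least $1-\delta$. Without fast matrix multiplication, the same holds with $\min\{p,\,1+\sqrt{n/p}\}$ in place of $\rho(n,p)$.
\end{theorem}

The proof is in Annex F. We note three consequences.
\begin{itemize}
\item If $p\ge n$, then $\rho\le2$. Since $U^*$ has $np$ entries, the bound is then optimal up to logarithmic factors. The same is true when $n/p$ or $p$ is polylogarithmic.
\item In all cases $\rho\le1+(\sqrt p)^{2/3}(\sqrt{n/p})^{1/3}=1+(np)^{1/6}$, so the cost is $\Ot((np)^{7/6})$.
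\item The number $k$ of change-points does not appear. Since $\rho\le1+n^{1/4}$, the bound is below the $O(npk)$ cost of the approximate LARS procedure once $k$ exceeds $n^{1/4}$ by a polylogarithmic factor. For $p\ge n$, a polylogarithmic $k$ is enough.
\end{itemize}

\subsection{Exact computation of the change-points}

The change-points of the estimator form the set $S^*=\{i:U^*_{i+1}\ne U^*_i\}$. An approximation of $U^*$ need not determine $S^*$, because jumps can be arbitrarily small. Noise in the data makes very small jumps unlikely, by an argument of the type used in smoothed analysis \cite{BeV}.

\begin{theorem}\label{thm:exact}
Let $Y=\Theta+\sigma W$, where $\sigma>0$ is known, $W$ has i.i.d.\ standard Gaussian entries, and $\Theta$ and the weights $\lambda_i$ are arbitrary and non-random. For every $\delta\in(0,1/2)$, one can compute a set that equals $S^*$ with probability at least $1-\delta$ in
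$$
np\,\rho(n,p)\,\log^{O(1)}\frac{np\,(1+\nm Y/\sigma)}{\delta}
$$
operations.
\end{theorem}

This is also proved in Annex F. The theorem concerns the change-points selected by \eqref{eq:gfl}, whether or not they are those of $\Theta$. It requires no separation between change-points, and $\Theta$ need not be piecewise-constant.

\section{Conclusion}

Up to logarithmic factors, the group fused Lasso can be computed in linear time when $p\ge n$, and within a factor $(np)^{1/6}$ of linear time in general. We have not shown that $\Ot(np)$ is attainable for all shapes of $Y$; the remaining gap is largest when $n$ is about $p^2$. Lemmas \ref{lem:windows}--\ref{lem:tree} lose only logarithmic factors, so any faster solver for the tree problem would carry over to \eqref{eq:gfl}.

Our results are operation counts in exact arithmetic. We have not studied rounding errors or implemented the algorithm, and its logarithmic factors would have to be reduced before it could compete on data of moderate size.

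\section*{Annex A: Proof of Lemma \ref{lem:windows}}

Let $V=Z^*-Z$. We cut $V$ into pieces, each supported on a window where $\nm{V_i}$ is nearly constant. In this proof we also consider pairs $w=(c,h)$ for which $I_w$ is not contained in $[1,n-1]$. Put
$$
\varphi_w(i)=\Big(1-\frac{|i-c|}h\Big)_+,\qquad r_w=\max_{|i-c|\le h}\nm{V_i}\,,\qquad e_w=\sum_{j=c-h+1}^{c+h}\nm{V_j-V_{j-1}}^2\,,
$$
and let $\varphi_wV$ be the matrix with rows $\varphi_w(i)V_i$. Its increments are $\varphi_w(j)(V_j-V_{j-1})+(\varphi_w(j)-\varphi_w(j-1))V_{j-1}$, so
\begin{equation}\label{eq:piece}
\Ecal(\varphi_wV)\le2e_w+4r_w^2/h\,.
\end{equation}
Call $w$ \emph{flat} if $r_w^2>8he_w$. Two rows of $V$ with indices in $[c-h,c+h]$ differ by at most $\sqrt{2he_w}$. If $w$ is flat, then $\nm{V_i}>r_w/2>0$ on that whole interval, and in particular $w$ is a window.

\paragraph{Decomposition.} Let $h_0=2^{\ell-1}\ge n$. The function $\varphi_{(0,h_0)}+\varphi_{(h_0,h_0)}$ equals $1$ on $[0,n]$ and is at most $1$ everywhere. Neither of these two pairs is flat. Apply the identity
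$$
\varphi_{(c,h)}=\tfrac12\varphi_{(c-h/2,\,h/2)}+\varphi_{(c,\,h/2)}+\tfrac12\varphi_{(c+h/2,\,h/2)}
$$
repeatedly to every term with $h>1$ that is not flat. This rewrites the function as $\sum_{w\in\mathcal W}\theta_w\varphi_w$ with $\theta_w>0$. Evaluating at the center of $w$ shows that $\theta_w\le1$.

Each $w=(c,h)\in\mathcal W$ is flat or has $h=1$. It was produced from a pair $w'$ of half-width $2h$ that is not flat, so $r_w^2\le r_{w'}^2\le16he_{w'}$. By \eqref{eq:piece}, $\Ecal(\varphi_wV)\le66e_{w'}$. A pair $w'$ produces three terms, and each increment of $V$ occurs in two of the sums $e_{w'}$ at each of the $\ell$ scales. Therefore
\begin{equation}\label{eq:stable}
V=\sum_{w\in\mathcal W}\theta_w\varphi_wV\,,\qquad\sum_{w\in\mathcal W}\Ecal(\varphi_wV)\le400\,\ell\,\Ecal(V)\,.
\end{equation}
A pair in $\mathcal W$ that is not a window has $h=1$ and $\varphi_wV=0$, and we discard it.

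\paragraph{Feasibility.} For $w\in\mathcal W$ and $i\in I_w$ we have
$$
G_w(i)\,\Ecal(\varphi_wV)\le17\,\varphi_w(i)\nm{V_i}^2\,.
$$
Indeed, if $h=1$ the left side equals $\nm{V_i}^2$. If $w$ is flat, \eqref{eq:piece} gives $\Ecal(\varphi_wV)\le17r_w^2/(4h)\le17\nm{V_i}^2/h$, and $G_w(i)\le h\varphi_w(i)$. Let $t=1/(400\ell)$. Since $V$ satisfies \eqref{eq:feas} and $17t\le1$,
$$
2\ip{Z_i}{t\varphi_w(i)V_i}+G_w(i)\,\Ecal(t\varphi_wV)\le t\varphi_w(i)\big(2\ip{Z_i}{V_i}+\nm{V_i}^2\big)\le s_i\,.
$$
Thus $t\varphi_wV\in\Kcal_w$.

\paragraph{Gain.} Every $\Gamma_w$ is nonnegative because $0\in\Kcal_w$. Using $\theta_w\le1$ and \eqref{eq:stable},
$$
\sum_w\Gamma_w\ge\sum_{w\in\mathcal W}\theta_w\Gamma(t\varphi_wV)\ge2t\ip\Delta V-400\,\ell\,t^2\Ecal(V)=t\,\Gamma(V)\,,
$$
and $\Gamma(V)=F(Z)-F(Z^*)$.\qed

\section*{Annex B: Proof of Lemma \ref{lem:chain}}

We generate several feasible candidates, including $0$, and keep the one with the largest gain. For the analysis we may therefore assume $\Gamma_w\ge\eta$.

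\paragraph{Guessing two scalars.} Let $V^\circ$ attain $\Gamma_w$, and let $E^\circ=\Ecal(V^\circ)$. The function $t\mapsto\Gamma(tV^\circ)$ is maximal over $0\le t\le1$ at $t=1$, so $\ip\Delta{V^\circ}\ge E^\circ$. Also $\Gamma_w\le2\ip U{D^\top V^\circ}\le2\sqrt{E^\circ}$, since $\nm U\le1$. Hence
$$
\eta^2/4\le E^\circ\le\Gamma_w\le1\,.
$$
We try all pairs $(E,\tau)$ of powers of two with $\eta^2/32\le E\le1/4$ and $1\le\tau\le16/\eta^2$. One of them satisfies
\begin{equation}\label{eq:guess}
E^\circ/8<E\le E^\circ/4\,,\qquad\Gamma_w/4<\tau E\le\Gamma_w/2\,.
\end{equation}
For this pair, let $\hat V$ maximize $\psi(V)=2\ip\Delta V-\tau\Ecal(V)$ over the polyhedron
$$
\Pcal=\{V\text{ supported in }I_w:\ 2\ip{Z_i}{V_i}\le s_i-G_w(i)E\text{ for all }i\in I_w\}\,.
$$
The definitions give directly
\begin{equation}\label{eq:scale}
V\in\Pcal,\quad0\le t\le1,\quad t\,\Ecal(V)\le E\quad\Longrightarrow\quad tV\in\Kcal_w\,.
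\end{equation}
The point $V'=(E/E^\circ)V^\circ$ lies in $\Pcal$ and has $\Ecal(V')\le E/4$. Consequently
$$
\psi(\hat V)\ge\psi(V')=(E/E^\circ)\big(2\ip\Delta{V^\circ}-\tau E\big)\ge\Gamma_w/16\,.
$$

Write $\Ecal(\hat V)=\mu E$. We claim that $\mu\le256$. Suppose $\mu>1$ and put $t=1/(2\sqrt\mu)$. The point $(1-t)V'+t\hat V\in\Pcal$ has energy at most $E$, so it lies in $\Kcal_w$. Since $\ip\Delta{V'}\ge0$, this gives $2t\ip\Delta{\hat V}\le\Gamma_w+E\le2\Gamma_w$. As $\psi(\hat V)\ge0$,
$$
\mu\Gamma_w/4\le\tau\Ecal(\hat V)\le2\ip\Delta{\hat V}\le4\sqrt\mu\,\Gamma_w\,,
$$
which proves the claim. By \eqref{eq:scale}, $\hat V/256\in\Kcal_w$. By concavity of $\Gamma$ and $\tau\ge1$,
$$
\Gamma(\hat V/256)\ge\psi(\hat V)/256\ge2^{-12}\Gamma_w\,.
$$

\paragraph{Computing $\hat V$.} Write the constraints of $\Pcal$ as $\ip{a_i}{V_i}\le b_i$ with $a_i=Z_i/\nm{Z_i}$, and clip each $b_i$ so that $|b_i|\le4\sqrt n$. If $Z_i=0$, take any unit vector $a_i$ and $b_i=4\sqrt n$. For the pair \eqref{eq:guess} we have $\nm{\hat V_i}^2\le(n/4)\cdot64$. The new polyhedron is then a subset of $\Pcal$ that contains $\hat V$, so the maximizer is unchanged.

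Identify $I_w$ with $[1,L]$, and let $A$ have rows $a_i$. By Lagrange duality the maximizer is
$$
V(\nu^*)\,,\qquad\text{where}\quad V(\nu)=G\big(\Delta/\tau-\diag(\nu)A\big)\,,
$$
and $\nu^*$ solves the chain problem with $g_i=\ip{a_i}{(G\Delta)_i}/\tau-b_i$. For every pair $(E,\tau)$ we have $\nm g\le n^{O(1)}$.

Given an approximate solution $\nu$, our candidate is the correction that moves $Z$ to the Euclidean projection of $Z+V(\nu)/256$ on $\Kcal$. Consider the pair \eqref{eq:guess}. Projections are nonexpansive, so the candidate is within $n^2\nm{\nu-\nu^*}$ of $\hat V/256$. The function $\Gamma$ is $O(1)$-Lipschitz within distance $1$ of that point. Finally, accuracy $\xi$ implies $\EE\nm{\nu-\nu^*}^2\le4\xi$, and Markov's inequality completes the proof.\qed

\section*{Annex C: Proof of Lemma \ref{lem:tree}}

We use a constrained form of preconditioning in expectation \cite{CKPPR}.

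\begin{lemma}\label{lem:refine}
Let $f(\nu)=Q(\nu)-2\ip g\nu$ attain its minimum $f^*$ over a convex set $K$ at $\nu^*$. Let $M$ be a random quadratic form such that $Q\le M$ always and $\EE M(v)\le\kappa Q(v)$ for each $v$. Given $\nu\in K$, let $\nu^+$ minimize $\ip{\nabla f(\nu)}{v-\nu}+M(v-\nu)$ over $v\in K$ to accuracy $\xi$. Then
$$
\EE f(\nu^+)-f^*\le(1-1/\kappa)(f(\nu)-f^*)+\xi\,.
$$
\end{lemma}
\begin{proof}
The function being minimized is an upper bound for $f(v)-f(\nu)$. At $v=\nu+(\nu^*-\nu)/\kappa$ its expectation is at most $(\ip{\nabla f(\nu)}{\nu^*-\nu}+Q(\nu^*-\nu))/\kappa=(f^*-f(\nu))/\kappa$.
\end{proof}

Our preconditioner comes from a randomly shifted dyadic grid, as in probabilistic tree embeddings \cite{Bartal}. Let $S_j=\sum_{i\le j}\nu_ia_i$ for $j\in[0,L]$, and let $\bar S$ be the mean of these vectors. Expanding the squares shows that \eqref{eq:chain} equals
$$
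Q(\nu)=\sum_{j=0}^L\nm{S_j-\bar S}^2\,.
$$
Draw $j_0$ uniformly from $[0,L]$. A \emph{cell} is an interval $[u+1,u+m]\subseteq[1,L]$ whose length $m$ is a power of two dividing $u-j_0$. Define
$$
Q'(\nu)=\sum_{\text{cells}}m\,\nm{S_{u+m}-S_u}^2\,.
$$
The maximal cells partition $[1,L]$, and $Q'$ is the direct sum of their tree forms \eqref{eq:tree}.

An interval whose length $m$ is a power of two is a cell with probability $1/m$. Hence
$$
\EE Q'(\nu)=\sum_m\sum_u\nm{S_{u+m}-S_u}^2\le4\ell\,Q(\nu)\,.
$$
Conversely, the binary expansion of $|j-j_0|$ writes $S_j-S_{j_0}$ as a sum of increments over at most $\ell$ cells, of decreasing lengths starting from $j_0$. A cell of length $m$ is used only by indices $j$ less than $m$ beyond its far end, and so by at most $m$ of them. By Cauchy--Schwarz,
$$
Q(\nu)\le\sum_j\nm{S_j-S_{j_0}}^2\le\ell\,Q'(\nu)\,.
$$

Start from $\nu=0$ and apply Lemma \ref{lem:refine} with $M=\ell Q'$ and $\kappa=4\ell^2$ for $O(\ell^2\log(n/\xi))$ rounds, drawing a new $j_0$ each time. Reject any step that increases $f$. Then $f(\nu)\le0$ throughout, so $\nm\nu\le8$ and all linear terms have norm $n^{O(1)}$. These terms are computed in $\Ot(Lp)$ operations by partial sums.\qed

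\section*{Annex D: Proof of Lemma \ref{lem:bcd}}

\paragraph{Dimension reduction.} We use the following property of the subsampled randomized Hadamard transform \cite{Tropp,BG}. For every $m$ and $\delta$ there is a random matrix $\Pi_m$ with $p$ columns and $O(m\log^2(2mp/\delta))$ rows such that, for any fixed subspace of dimension at most $m$, the inequalities $\nm v\le\nm{\Pi_mv}\le2\nm v$ hold on that subspace with probability at least $1-\delta$. It can be applied to a vector in $\Ot(p)$ operations. We take $\Pi_m=\Id$ if it would have more than $p$ rows.

Compute $\Pi_ma_i$ for all $i$ and all powers of two $m\le N$, in $\Ot(Np)$ operations. Define $\tilde q_I$ as in \eqref{eq:tree}, with $\Pi_{|J|}a_i$ in place of $a_i$. With $\delta=\xi/(4N)$, we have
\begin{equation}\label{eq:sketch}
q_I\le\tilde q_I\le4q_I\quad\text{for all nodes }I
\end{equation}
except with probability $\xi/2$. We fix all iteration counts in advance, and return $0$ if the final point is worse than $0$. The excess objective of $0$ is at most $1$, so the exceptional event contributes at most $\xi/2$. From now on we assume \eqref{eq:sketch}.

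The solution satisfies $\nm{\nu^*}^2\le q_{[1,N]}(\nu^*)=\ip g{\nu^*}$, so it lies in the unit cube. As in the iterative Hessian sketch \cite{PW}, we use $\tilde q$ only as a preconditioner. Lemma \ref{lem:refine} with $\kappa=4$ reduces our task to $O(\log(n/\xi))$ problems of the form
\begin{equation}\label{eq:box}
\min_{x\in K}\ f(x)=\tilde q_I(x)-2\ip gx\,,\qquad K=\{x\in\RR^I:0\le x\le1\}\,,
\end{equation}
with $I=[1,N]$ and $\nm g\le n^{O(1)}$.

\paragraph{One level of recursion.} Split $I$ into $b\ge2$ nodes $B$ of equal size, called blocks, and put $|x|^2=\sum_B\tilde q_B(x_B)\le\tilde q_I(x)$. If $d$ is supported in one block $B$, then $q_I(d)\le(1+2+4+\dots+b)\,q_B(d)$. Hence
\begin{equation}\label{eq:smooth}
\tilde q_I(d)\le\kappa|d|^2\,,\qquad\kappa=8b\,.
\end{equation}
We run the accelerated method of Lin, Lu and Xiao \cite{LLX}, and include its analysis because our block steps are inexact. Let $\alpha=1/(b\sqrt\kappa)$ and start from $x=z=0$. An iteration forms
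$$
y=\frac{x+\alpha z}{1+\alpha}\,,\qquad v=(1-\alpha)z+\alpha y\,,\qquad\phi(u)=\ip{\nabla f(y)}{u-v}+\sqrt\kappa\,|u-v|^2\,.
$$
The function $\phi$ is a sum over blocks. Choose a block $B$ uniformly, and let $\hat u_B$ minimize its term over the unit cube to accuracy $\xi'$. Up to a factor $\sqrt\kappa$, this is a problem \eqref{eq:box} on $B$, with a linear term of norm at most $\nm g+O(n^3)$. Let $d$ equal $\hat u_B-v_B$ on $B$ and $0$ elsewhere, and set
$$
z^+=v+d\,,\qquad x^+=y+b\alpha d\,.
$$

We first check feasibility. Suppose that $x=b\alpha z+(1-b\alpha)x'$ with $z,x'\in K$, as holds initially. Then $x,y,v,z^+\in K$, and
$$
x^+-b\alpha z^+=y-b\alpha v=\frac{\alpha(1-b^2\alpha^2)\,z+(1-b\alpha^2)(1-b\alpha)\,x'}{1+\alpha}\,.
$$
The two coefficients are nonnegative and sum to $1-b\alpha$, so the representation persists.

Next let $x^*$ solve \eqref{eq:box}, and let $\Psi=f(x)-f^*+|z-x^*|^2$. For the analysis, imagine that $\hat u$ is computed on all blocks before $B$ is drawn. By \eqref{eq:smooth}, the average of $\Psi^+$ over $B$ is at most $\Omega(\hat u)$, where
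$$
\Omega(u)=\big[f(y)-f^*+\alpha\phi(u)\big]+\Big(1-\frac1b\Big)|v-x^*|^2+\frac1b|u-x^*|^2\,.
$$
For $u\in K$ the bracket is nonnegative, since it bounds an average of $f-f^*$ over points of $K$. Let $\bar u$ be the exact minimizer of $\phi$ on $K$, so that
\begin{equation}\label{eq:three}
\phi(u)\ge\phi(\bar u)+\sqrt\kappa\,|u-\bar u|^2\quad\text{for all }u\in K\,.
\end{equation}
Apply \eqref{eq:three} at $x^*$, and use $\alpha\sqrt\kappa=1/b$ and $\alpha(x^*-v)=\alpha(x^*-y)+(1-\alpha)(x-y)$. We obtain
\begin{align*}
\Omega(\bar u)&\le f(y)-f^*+\alpha\ip{\nabla f(y)}{x^*-v}+|v-x^*|^2\\
&\le\alpha\big[f(y)+\ip{\nabla f(y)}{x^*-y}+|y-x^*|^2-f^*\big]\\
&\qquad+(1-\alpha)\big[f(y)+\ip{\nabla f(y)}{x-y}-f^*+|z-x^*|^2\big]\ \le\ (1-\alpha)\Psi\,.
\end{align*}
The error $e=\phi(\hat u)-\phi(\bar u)$ has mean at most $b\xi'$. By \eqref{eq:three},
$$
|\hat u-x^*|^2\le(1+\alpha/2)|\bar u-x^*|^2+(1+2/\alpha)\,e/\sqrt\kappa\,.
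$$
Thus $\Omega(\hat u)\le(1+\alpha/2)\Omega(\bar u)+4e$, and
$$
\EE\Psi^+\le(1-\alpha/2)\Psi+4b\xi'\,.
$$
Initially $\Psi\le n^{O(1)}$. Problem \eqref{eq:box} is therefore solved to accuracy $\xi_0$ in $O(b^{3/2}\log(n/\xi_0))$ iterations. Each of them solves a problem \eqref{eq:box} on one block to accuracy $\xi_0/(128b^3)\ge\xi_0b^{-10}$.

\paragraph{Cost.} We recurse down to single coordinates, which are optimized exactly. The values of $b$ along a branch have product $N$. Hence all accuracies are at least $\xi/n^{O(1)}$ and all linear terms have norm $n^{O(1)}$. Every level thus makes at most $\Lambda b^{3/2}$ iterations, for a common $\Lambda=O(\log(n/\xi))$.

Let $T(m)$ be the cost on a node of size $m\le p$. Take for $b$ the least power of two exceeding $4\Lambda^2$. Nodes with $m\le b$ are split into single coordinates and cost $\Ot(1)$. For larger nodes a gradient costs $\Ot(m^2)$, so
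$$
T(m)\le\Lambda b^{3/2}\big(T(m/b)+\Ot(m^2)\big)\le\tfrac12b^2\,T(m/b)+\Ot(m^2)\,.
$$
This gives $T(m)=\Ot(m^2)$, and proves the lemma for $N\le p$.

For $N>p$, we first split into $b=N/m$ blocks, where $m$ is the power of two with $p/2<m\le p$. We avoid operations on full vectors as in \cite{LS}. The map $(x,z)\mapsto(y,v)$ is given by the invertible matrix $C=\frac1{1+\alpha}\left(\begin{smallmatrix}1&\alpha\\\alpha&1\end{smallmatrix}\right)$. At iteration $t$ we store the two vectors $C^{-t}(x,z)$, which change only on the chosen block. For each of them we also store the projected sums that $\tilde q$ associates with the nodes above the blocks. Computing the gradient on one block and updating these quantities takes $\Ot(mp)$ operations. The total is $\Ot(b^{3/2}(m^2+mp))=\Ot(N^{3/2}p^{1/2})$.\qed

\section*{Annex E: Proof of Lemma \ref{lem:ipm}}

Let $H_I$ be the matrix of $q_I$, and $H=H_{[1,N]}$. In this annex the unknown is $x$, we put $s=Hx-g$, and products and quotients of vectors are entrywise. We say that $x$ is \emph{$\theta$-central for $t$} if $x,s>0$ and $\nm{xs/t-1}_\infty\le\theta$. A \emph{centering} turns a $1/8$-central point into a $1/32$-central point for the same $t$ and $g$.

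\paragraph{Few centerings suffice.} After a centering, we may multiply or divide $t$ by $1.05$ and remain $1/8$-central. First replace $g$ by the vector with all entries $-1$. The vector with all entries $t$ is then $1/8$-central for $t=1/(16N^3)$. Increase $t$ until $t\ge12800N$. At that point $\nm x^2\le x^\top s\le2Nt$, so $s_i\ge t/(2x_i)\ge40$. Restoring the true $g$ changes each $s_i$ by at most $2$, and the point remains $1/8$-central. Now decrease $t$ until $t\le\xi/(4N)$. By convexity, the excess objective is at most $2x^\top s\le\xi$. We have used $O(\log(n/\xi))$ centerings, and it remains to implement one. By scaling we take $t=1$.

\paragraph{Centering steps.} Let $\beta=64\ell$, $\zeta=c_1/\beta$ and $h=c_2\zeta/\ell$, where $c_1$ and then $c_2$ are chosen as small absolute constants. We will maintain vectors $\bar x,\bar s$ such that, before each step,
\begin{equation}\label{eq:approx}
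\nm{x/\bar x-1}_\infty\le\zeta\,,\qquad\nm{s/\bar s-1}_\infty\le\zeta\,.
\end{equation}
Let $v=\sinh(\beta(\bar x\bar s-1))$. If $\nm v\le\sqrt N$, then $\nm{\bar x\bar s-1}_\infty\le1/64$, so $x$ is $1/32$-central and we stop. Otherwise we add to $(x,s)$ the solution of
\begin{equation}\label{eq:newton}
\bar s\,d_x+\bar x\,d_s=\gamma v\,,\qquad d_s=Hd_x\,,\qquad\gamma=-h/\nm v\,.
\end{equation}

Following \cite{CLS}, let $r=xs-1$ and $\Phi=\sum_i\cosh(\beta r_i)$. Initially $\Phi\le Ne^{\beta/8}$. As long as this bound holds, $\nm r_\infty\le1/4$ and $1/2\le\bar x\bar s\le2$. Dividing \eqref{eq:newton} by $\sqrt{\bar x\bar s}$ and taking squared norms gives
\begin{equation}\label{eq:step}
\sum_i\bar x_i\bar s_i\big[(d_x/\bar x)_i^2+(d_s/\bar s)_i^2\big]+2d_x^\top Hd_x\le2h^2\,.
\end{equation}
So $x$ and $s$ stay positive, and $r$ changes by a vector $d_r$ with $\nm{d_r-\gamma v}=O(\zeta h)$. By \eqref{eq:approx}, $\cosh(\beta r_i)\le2(1+|v_i|)$ and $|\sinh(\beta r_i)-v_i|=O(c_1)(1+|v_i|)$. Since $\nm v>\sqrt N$, it follows that
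$$
\nm{\sinh(\beta r)-v}=O(c_1)\nm v\,,\qquad\max_i\cosh(\beta r_i)\le4\nm v\,,\qquad\Phi\le4\sqrt N\nm v\,.
$$
By Taylor's formula, the change in $\Phi$ is at most
$$
\beta\ip{\sinh(\beta r)}{d_r}+4\beta^2\nm v\nm{d_r}^2\le-(1-O(c_1))\beta h\nm v\le-\frac{\beta h}{8\sqrt N}\,\Phi\,.
$$
As $\Phi\ge N$, the centering stops after at most $\sqrt N/h$ steps.

\paragraph{Messages.} Put $W=\diag(\bar s/\bar x)$ and $u=v/\bar x$. Then \eqref{eq:newton} reads $d_x=\gamma(H+W)^{-1}u$ and $d_s=\gamma u-Wd_x$. Let $m$ be the power of two with $p/2<m\le p$, and cut the tree at the nodes of size $m$, now called leaves. For a node $I$, let $M_I$ be the $|I|\times(p+1)$ matrix with rows $(u_i,a_i)$, and set
$$
K_I=H_I+W_I\,,\qquad P_I=M_I^\top K_I^{-1}M_I\,.
$$
A \emph{message} $\pi=(\pi_0,\dots,\pi_p)$ at $I$ stands for the displacement
$$
d_x=K_I^{-1}M_I\pi\,,\qquad d_s=\pi_0u_I-W_Id_x
$$
of the coordinates in $I$. Its \emph{size} is the seminorm defined by
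$$
|\pi|_I^2=\pi^\top P_I\pi+\pi_0^2\nm{v_I}^2=d_x^\top K_Id_x+\pi_0^2\nm{v_I}^2\,.
$$
Since $1/2\le\bar x\bar s\le2$,
\begin{equation}\label{eq:size}
\nm{d_x/\bar x_I}^2+\nm{d_s/\bar s_I}^2\le8|\pi|_I^2\,.
\end{equation}
A step is the message $(\gamma,0,\dots,0)$ at the root. By \eqref{eq:step}, its size is at most $2h$.

Let $I$ have children $I'$ and $I''$. Put $J=\diag(0,1,\dots,1)$, $P=P_{I'}+P_{I''}$ and $R_I=(\Id+|I|JP)^{-1}$. The inverse exists because $J$ and $P$ are positive semidefinite. From $K_I=(K_{I'}\oplus K_{I''})+|I|M_IJM_I^\top$ we get
$$
K_I^{-1}M_I=(K_{I'}\oplus K_{I''})^{-1}M_IR_I\,,\qquad P_I=PR_I=R_I^\top P\,.
$$
The matrix $R_I$ preserves $\pi_0$. So the message $\pi$ at $I$ is equivalent to the message $R_I\pi$ at both children, and
\begin{equation}\label{eq:split}
|R_I\pi|_{I'}^2+|R_I\pi|_{I''}^2\le|\pi|_I^2\,.
\end{equation}

\paragraph{Data structure.} Each node stores $P_I$, $\nm{v_I}^2$ and a pending message. Internal nodes also store $R_I$. Leaves also store $K_I^{-1}$ and vectors $\hat x_I,\hat s_I$. The true iterate is $(\hat x,\hat s)$ plus the displacements of all pending messages. Initially these messages are zero, $\bar x=\hat x=x$ and $\bar s=\hat s=s$.

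To make a step, add its message to the root and examine the root. An examined node \emph{fires} if its pending message has size greater than $h$. An internal node fires by transferring its message to its children, which are then examined. A leaf fires by transferring its displacement to $(\hat x,\hat s)$.

The approximations are refreshed by the dyadic schedule of \cite{LV}, with a separate clock for each leaf. At the $j$-th firing of a leaf, consider each power of two $2^a$ dividing $j$. Set $(\bar x_i,\bar s_i)=(\hat x_i,\hat s_i)$ for every $i$ in the leaf for which $\log\hat x_i$ or $\log\hat s_i$ has moved by more than $h$ since firing $j-2^a$. Once all firings of the step are over, update the stored quantities on the paths from the refreshed leaves to the root. All nodes on these paths have just fired, so no pending message changes its meaning.

We check \eqref{eq:approx} by induction. Between steps all pending messages have size at most $h$, so \eqref{eq:size} gives $|x_i-\hat x_i|\le3\ell h\,\bar x_i$. The firings of the leaf since the last refresh of $i$ form $O(\log(N/h))$ dyadic intervals of its clock. On each of them $\log\hat x_i$ moved by at most $h$. Thus $|\log(\hat x_i/\bar x_i)|=O(h\log(N/h))$. The same bounds hold for $s$, and \eqref{eq:approx} follows when $c_2$ is small.

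\paragraph{Number of firings.} A node $I$ fires only just after all its ancestors have fired, and its data do not change between its firings. At each firing, its message is therefore the sum of the images at $I$ of the steps made since its previous firing. By the triangle inequality, $I$ fires at most $h^{-1}\sum|\pi|_I$ times, where the sum runs over the images $\pi$ of all steps. By \eqref{eq:split} and Cauchy--Schwarz, the images of one step on one level of the tree have total size at most $2h\sqrt{N/m}$. There are thus $\Ot(N/\sqrt m)$ firings in all. Each firing, and each examination of the root, costs $\Ot(p^2)$. The total is $\Ot(Np^{3/2})$.

\paragraph{Cost of the updates.} Suppose that a firing refreshes $k\ge1$ coordinates of a leaf $I$. This changes $k$ diagonal entries of $K_I$ and one column of $M_I$. The Woodbury formula updates $K_I^{-1}$ and gives the change of $P_I$ as a product of two factors of rank at most $k+2$. At each ancestor $I$ in turn, the same formula updates $R_I$, and
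$$
P_I^{\rm new}-P_I=(R_I^{\rm new})^\top(P^{\rm new}-P)R_I\,,
$$
so the rank does not grow. We treat the leaves one at a time. Cutting the matrices into square blocks of order $k$, the cost is $O(p^2\sqrt k)$ per node on the path.

By \eqref{eq:split}, a leaf fires with a message of size at most $(\ell+2)h$. By \eqref{eq:size}, one firing therefore moves $(\log\hat x,\log\hat s)$ by at most $1$ in Euclidean norm. If $2^a$ is the largest power of two dividing $j$, the $j$-th firing thus refreshes $k_j=O(4^a/h^2)$ coordinates. A leaf that fires $T$ times has $\sum_{j\le T}\sqrt{k_j}=\Ot(T)$. Hence all updates together cost $\Ot(p^2N/\sqrt m)=\Ot(Np^{3/2})$.

Initialization costs $O(p^{5/2})$ for each of the $O(N/p)$ nodes, and passing all messages down at the end costs $O(Np)$. With ordinary matrix multiplication, initialization and updates cost at most a factor $O(\sqrt p)$ more.\qed

\section*{Annex F: Proofs of Theorems \ref{thm:main} and \ref{thm:exact}}

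\begin{proof}[Proof of Theorem \ref{thm:main}]
The case $Y=0$ is trivial, so we scale $Y$ and the weights to have $\nm Y=1$. Consider one round of Algorithm \ref{algo}. Each position lies in at most $2\ell$ of the intervals $I_w$. The new row $Z_i^+$ is thus a convex combination of $Z_i$ and the rows $Z_i+V_i^w$, and $Z^+\in\Kcal$.

Likewise, each increment is nonzero in at most $2\ell$ of the $V^w$, so $\Ecal(\sum_wV^w)\le2\ell\sum_w\Ecal(V^w)$. It follows that
$$
F(Z)-F(Z^+)\ge\frac1{2\ell}\sum_w\Gamma(V^w)\ge0\,.
$$
In particular $F\le1$ throughout. There are at most $2n$ windows. If all calls to Lemma \ref{lem:chain} succeed, Lemma \ref{lem:windows} gives
$$
F(Z^+)-F(Z^*)\le(1-c/\ell^2)\big(F(Z)-F(Z^*)\big)+n\eta
$$
for an absolute constant $c>0$. Take $\eta=c\varepsilon^2/(2n\ell^2)$. After $O(\ell^2\log(1/\varepsilon))$ rounds the left side is at most $\varepsilon^2$, and \eqref{eq:gap} gives the required accuracy. We divide $\delta$ equally among the $\Ot(n)$ calls.

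The windows have total size $O(n\ell)$. By Lemmas \ref{lem:chain} and \ref{lem:tree}, the algorithm uses $\Ot(np)$ operations and solves tree problems of total size $\Ot(n)$, each of size $N\le n$. By Lemma \ref{lem:bcd} for $N\le p^2$ and Lemma \ref{lem:ipm} for $N>p^2$, each costs $\Ot(Np\,\rho(n,p))$. The bound without fast matrix multiplication follows in the same way, with the threshold $p^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Fix $i$ and $\theta>0$, and let $x^*=(DU^*)_i$. Put $y=(Y_{i+1}-Y_i)/2$, and let $Y^\circ$ be $Y$ with rows $i$ and $i+1$ both replaced by their mean. The vector $y$ is Gaussian with covariance $\sigma^2\Id/2$ and is independent of $Y^\circ$. Minimizing \eqref{eq:gfl} first with $(DU)_i$ fixed shows that $x^*$ minimizes $\chi(x)+\lambda_i\nm x-\ip yx$, where
$$
\chi(x)=\min_{U:\,(DU)_i=x}\ \frac12\nm{Y^\circ-U}^2+\sum_{j\ne i}\lambda_j\nm{(DU)_j}\,.
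$$
The function $\chi$ is convex and depends only on $Y^\circ$. Adding a vector $d$ to all rows after the $i$-th changes only the quadratic term. So at every $x$, the difference $\chi(x+d)-\chi(x)$ is at most a linear function of $d$ plus $n\nm d^2/2$. Consequently $\chi$ has an $n$-Lipschitz gradient.

If $x^*\ne0$, then $\nm{y-\nabla\chi(x^*)}=\lambda_i$. The event $0<\nm{x^*}\le\theta$ therefore places $y-\nabla\chi(0)$ in a fixed spherical shell of width at most $2n\theta$. Divide the shell into $p$ parts, according to which coordinate is largest in absolute value. In the corresponding part, the norm has slope at least $p^{-1/2}$ in absolute value along that coordinate. A line in that direction thus meets the part in length at most $4n\theta\sqrt p$. Each coordinate of $y$ has density at most $1/(\sigma\sqrt\pi)$. Summing over the parts and over $i$,
$$
\mathbb P\big(0<\nm{(DU^*)_i}\le\theta\text{ for some }i\big)\le3n^2p^{3/2}\theta/\sigma\,.
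$$

Take $\theta=\delta\sigma/(6n^2p^{3/2})$. By Theorem \ref{thm:main} we can compute, within the stated cost, a matrix $\hat U$ such that $\nm{\hat U-U^*}\le\theta/4$ with probability at least $1-\delta/2$. With probability at least $1-\delta$, we then have $S^*=\{i:\nm{\hat U_{i+1}-\hat U_i}>\theta/2\}$.
\end{proof}

\end{document}
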